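# A Computational Threshold for the Weighted $\ell_r-\ell_1$ Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted $\ell_r-\ell_1$ stable null space property (NSP) of order $k$ with constant $\mu<1$ makes every $k$-sparse signal in $\mathbb R^n$ the global minimizer of a nonconvex program. We ask how small $\mu$ must be to guarantee an efficient decoder. For every fixed $0<r<1$, and assuming $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, the answer is $(k/n)^{1-r}$ up to lower-order terms in the exponent. If $\mu$ is below this value by a logarithmic factor, a linear program chosen from the matrix alone recovers every $k$-sparse signal; we prove that this program exists, not that it can be found quickly. Now let $k=\lfloor n^\theta\rfloor$ and $\mu=n^{-\tau}$, with fixed $0<\theta<1$ and $0<\tau<(1-\theta)(1-r)$. Then the NSP does not guarantee decoders of polynomial size unless $\mathrm{UP}\subseteq\mathrm{P/poly}$, and no randomized polynomial-time algorithm decodes all such matrices unless $\mathrm{NP}=\mathrm{RP}$. The lower bounds are worst-case and hold for noiseless binary signals.

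**Key words.** Compressed sensing; null space property; weighted $\ell_r-\ell_1$ minimization; computational complexity; lossless expanders.

## 1 Introduction

Let $x\in\mathbb R^n$ be a sparse signal observed through $b=\Phi x+e$, where $\Phi\in\mathbb R^{m\times n}$ and $\|e\|_2\le\eta$. Zhou and Yu [1] proposed to estimate $x$ by the weighted $\ell_r-\ell_1$ minimization

$$\min_{z\in\mathbb R^n}\ F(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|\Phi z-b\|_2\le\eta. \tag{1.1}$$

Throughout, $r\in(0,1)$ and $\alpha\in[0,1]$ are fixed. The case $\alpha=0$ is $\ell_r$ minimization. Guarantees under restricted isometry properties (RIP) appear in [1, 2]. Huang, Liu et al. [3] introduced the following condition.

**Definition 1.1** ([3]). The matrix $\Phi$ has the *weighted $\ell_r-\ell_1$ stable NSP* of order $k$ with constant $\mu\in(0,1)$ if

$$\|w_T\|_r^r+\alpha\|w\|_1^r\le\mu\|w_{T^c}\|_r^r\qquad\text{for all }w\in\ker\Phi,\ |T|\le k. \tag{1.2}$$

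They proved that (1.2) gives exact and stable recovery by (1.1) in the noiseless case, and that it follows from an RIP condition. Under that RIP condition, basis pursuit already succeeds [4]. The interest of (1.2) therefore lies in the additional matrices it admits, and for those it speaks only about the global minimizer of a nonconvex problem. We determine when it also guarantees that the signal can be computed.

In compressed sensing one matrix is used for many signals, so we allow the decoder to be designed for the matrix.

**Definition 1.2.** For $0<\theta<1$ and $\tau>0$, let $\mathcal M(\theta,\tau)$ be the class of integer matrices satisfying (1.2) with $k=\lfloor n^\theta\rfloor$ and $\mu=n^{-\tau}$. The class *has efficient decoders* if, for each member $\Phi$ and each $t$, some Boolean circuit maps $\Phi x$ to $x$ for all $k$-sparse $x$ with $t$-bit integer entries. The circuit size must be bounded by one fixed polynomial in $t$ and the bit size of $\Phi$.

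Our main result is the following dichotomy.

- If $\tau>(1-\theta)(1-r)$, then $\mathcal M(\theta,\tau)$ has efficient decoders, given by linear programs (Corollary 2.3).
- If $\tau<(1-\theta)(1-r)$, it does not, unless $\mathrm{UP}\subseteq\mathrm{P/poly}$. In this range, recovery with $\Phi$ as part of the input is impossible in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3.3).

Here UP consists of the languages that have a polynomial-time verifier with at most one witness per input. The inclusion $\mathrm{UP}\subseteq\mathrm{P/poly}$ would give polynomial-size circuits for factoring.

Without assumptions on $\Phi$, both $\ell_0$ and $\ell_r$ minimization are NP-hard [5, 6]. Testing the $\ell_1$ NSP is also hard [7]. These results do not address decoding when an NSP is promised. Bhattiprolu, Guruswami, Lee and Ren [8] proved that the sparsest vector of a real subspace is hard to approximate within any constant, and within $n^{c/\log\log n}$ under a stronger assumption. Recent work on the approximability of subspace distortion, shortest vectors and minimum distance includes [9, 10]. Closest in spirit, Kudria and Luo [11] proved hardness of decoding inside the unique decoding radius for lattices and binary codes.

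Reaching the exponent $(1-\theta)(1-r)$ requires three properties at once: a unique sparse solution, a sparsity gap of $n^{1-\varepsilon}$, and stability over the reals with a loss of only $n^\varepsilon$. Proposition 3.2 provides them. Its use of signed local assignments and recursion follows Dinur, Kindler, Raz and Safra [12]. We also use the expanders of Guruswami, Umans and Vadhan [13], in the linear form noted by Cheraghchi [14], and the connection between expansion and the $\ell_1$ norm from [15]. The main additional ingredients are a gluing lemma for sparse signed assignments and a recursion that continues until their alphabet is barely larger than their sparsity.

Section 2 treats the stable NSP below the threshold. Section 3 proves hardness above it, even under a robust NSP. The construction and its lemmas are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\sigma_s(w)$ is the $\ell_1$ distance from $w$ to the $s$-sparse vectors. We use the standard inequalities [16, Chapter 2]

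$$\|w\|_1\le\|w\|_r,\qquad \|w_T\|_r^r\le|T|^{1-r}\|w_T\|_1^r,\qquad \sigma_s(w)\le s^{1-1/r}\|w\|_r. \tag{1.3}$$

## 2 Weighted $\ell_r-\ell_1$ Stable Null Space Property: Recovery Below the Threshold

When $\mu$ is small, the $\ell_1$ NSP holds after fewer than $k$ coordinates are discarded. The proof adapts the exhaustion argument with random signs used for Nikishin's factorization theorem; see [17, Chapter III.H].

**Proposition 2.1.** *Suppose that $\Phi$ satisfies (1.2) with*

$$\mu<\frac{(k/n)^{1-r}}{24(1+\ln k)^r}. \tag{2.1}$$

*Then there is a set $S\subseteq[n]$ with $|S|<k$ such that*

$$\|w_{T\setminus S}\|_1\le\tfrac13\|w_{S^c}\|_1\qquad\text{for all }w\in\ker\Phi,\ |T|\le k. \tag{2.2}$$

**Proof.** Let $w\in\ker\Phi$ and $|U|\le2k$. Splitting $U$ into two sets and applying (1.2) gives $\|w_U\|_r^r\le2\mu\|w\|_r^r$. Since $\mu\le1/4$,

$$\|w_U\|_r^r\le4\mu\|w_{U^c}\|_r^r\le4\mu n^{1-r}\|w_{U^c}\|_1^r. \tag{2.3}$$

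Put $a=1/(3(1+\ln k))$ and start with $S=\emptyset$. While $|S|<k$, look for a nonempty $T\subseteq S^c$ with $|T|\le k$ and a vector $w\in\ker\Phi$ such that

$$\|w_{S^c}\|_1=|T|,\qquad |w_i|\ge a\quad(i\in T).$$

If they exist, record $w$ and replace $S$ by $S\cup T$. Otherwise stop.

Suppose the procedure reaches a set $U$ with $k\le|U|<2k$. Let $w$ be the sum of the recorded vectors with independent random signs. The triangle inequality gives $\|w_{U^c}\|_1\le|U|$. For $i\in U$, condition on all signs except that of the vector recorded when $i$ was added. At least one choice of the remaining sign gives $|w_i|\ge a$. Hence $\mathbb E\|w_U\|_r^r\ge a^r|U|/2$. By (2.3), $\mu\ge a^r(k/n)^{1-r}/8$, which contradicts (2.1).

The procedure therefore stops with $|S|<k$. For $w\in\ker\Phi$ and $j\le k$, the $j$-th largest magnitude in $w_{S^c}$ is then at most $a\|w_{S^c}\|_1/j$, since otherwise a multiple of $w$ would allow another step. Summing over $j$ proves (2.2). $\square$

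The resulting decoder has the form of modified basis pursuit [18]. Here the unpenalized set depends only on the matrix.

**Theorem 2.2.** *Suppose that $\Phi$ satisfies (1.2) and (2.1), and let $S$ be as in Proposition 2.1. Then every $k$-sparse $x$ is the unique solution of*

$$\min_z\ \|z_{S^c}\|_1\quad\text{subject to}\quad\Phi z=\Phi x. \tag{2.4}$$

**Proof.** Let $T=\operatorname{supp}x$ and $0\ne w\in\ker\Phi$. Since $|S|<k$, (1.2) gives $w_{S^c}\ne0$. By (2.2),

$$\|(x+w)_{S^c}\|_1\ge\|x_{S^c}\|_1+\|w_{S^c}\|_1-2\|w_{T\setminus S}\|_1>\|x_{S^c}\|_1.\qquad\square$$

**Corollary 2.3.** *If $\tau>(1-\theta)(1-r)$, then $\mathcal M(\theta,\tau)$ has efficient decoders.*

**Proof.** For large $n$, (2.1) holds and (2.4) is a linear program. For bounded $n$, try all supports. $\square$

**Remark 2.4.** Basis pursuit itself can fail in this range. If $\ker\Phi$ is spanned by $(n,1,\dots,1)$ and $k=\lfloor n^\theta\rfloor$, then (1.2) holds with $\mu=O(n^{r-1}+k/n)$. Thus (2.1) holds for large $n$, but basis pursuit does not recover $(1,0,\dots,0)$.

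## 3 Weighted $\ell_r-\ell_1$ Robust Null Space Property: Hardness Above the Threshold

The hard matrices will satisfy a robust NSP as well. We use the definition of [3], with the noise term raised to the power $r$ so that both sides scale alike.

**Definition 3.1.** The matrix $\Phi$ has the *weighted $\ell_r-\ell_1$ robust NSP* of order $k$ with constants $\mu\in(0,1)$ and $\rho>0$ if

$$\|w_T\|_r^r+\alpha\|w\|_1^r\le\mu\|w_{T^c}\|_r^r+\rho\|\Phi w\|_2^r\qquad\text{for all }w\in\mathbb R^n,\ |T|\le k. \tag{3.1}$$

Call a Boolean circuit $V(\xi,z)$ *unambiguous* if, for each $\xi$, at most one $z$ satisfies $V(\xi,z)=1$. The input $\xi$ may be empty.

**Proposition 3.2.** *Fix $\varepsilon\in(0,1)$. From a Boolean circuit $V(\xi,z)$ one can compute, in deterministic polynomial time, an integer $m\times n$ matrix $\Phi$ and an integer $s\ge n^{1-\varepsilon}$. Here $n$ is at least the size of $V$, and $m=o(n)$. From $V$ and $\xi$ one can likewise compute an integer vector $b(\xi)$. They have the following properties.*

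1. *Each $z$ with $V(\xi,z)=1$ gives a solution $x\in\{0,1\}^n$ of $\Phi x=b(\xi)$ with at most $n^\varepsilon$ ones. Different $z$ give different $x$.*
2. *If there is no such $z$, then $\Phi x=b(\xi)$ has no $s$-sparse real solution.*
3. *If $V$ is unambiguous, then*
$$\|w\|_1\le n^\varepsilon\big(\sigma_s(w)+\|\Phi w\|_1\big)\qquad\text{for all }w\in\mathbb R^n. \tag{3.2}$$

**Proof.** The construction is given in Appendix A. $\square$

**Theorem 3.3.** *Fix $0<\theta<1$ and $0<\tau<(1-\theta)(1-r)$.*

*(a) Suppose a randomized polynomial-time algorithm recovers $x$ from $(\Phi,\Phi x)$ with probability at least $2/3$, for all $\Phi\in\mathcal M(\theta,\tau)$ and all $\lfloor n^\theta\rfloor$-sparse $x\in\{0,1\}^n$. Then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $\mathcal M(\theta,\tau)$ has efficient decoders, then $\mathrm{UP}\subseteq\mathrm{P/poly}$.*

*Both statements remain true if the matrices must also satisfy (3.1) with $\alpha=1$, $\mu=n^{-\tau}$ and $\rho=2n$, and the signals are binary with at most $n^{\varepsilon_0}$ ones, for any fixed $\varepsilon_0>0$.*

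**Proof.** Choose
$$0<\varepsilon<\min\{\varepsilon_0,\ \theta,\ 1-\theta,\ (1-\theta)(1-r)-\tau\}.$$
In particular $\varepsilon<1/2$. Apply Proposition 3.2 to an unambiguous circuit, padded so that $n$ is large. Then $k=\lfloor n^\theta\rfloor\le s/2$. For $|T|\le k$, (1.3) gives

$$\sigma_s(w)\le\sigma_{s-k}(w_{T^c})\le(s/2)^{1-1/r}\|w_{T^c}\|_r.$$

Using (3.2), the subadditivity of $t\mapsto t^r$, and $\|\Phi w\|_1\le\sqrt n\,\|\Phi w\|_2$, we obtain

$$\begin{aligned}
\|w_T\|_r^r+\|w\|_1^r&\le2k^{1-r}\|w\|_1^r\\
&\le2n^{\varepsilon r}(2k/s)^{1-r}\|w_{T^c}\|_r^r+2k^{1-r}n^{\varepsilon r}\|\Phi w\|_1^r\\
&\le4n^{\varepsilon-(1-\theta)(1-r)}\|w_{T^c}\|_r^r+2n\|\Phi w\|_2^r.
\end{aligned}$$

The first coefficient is at most $n^{-\tau}$ for large $n$. So $\Phi$ has the stated robust NSP and belongs to $\mathcal M(\theta,\tau)$.

(a) Given a circuit $V(z)$, construct $\Phi$ and $b$. Run the recovery algorithm for its allotted time, and accept only if it returns an $s$-sparse solution of $\Phi x=b$. By Proposition 3.2, this test never accepts an unsatisfiable circuit. It accepts a uniquely satisfiable circuit with probability at least $2/3$. By the Valiant–Vazirani theorem [19], a polynomial-time test with these two properties implies $\mathrm{NP}=\mathrm{RP}$.

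(b) A language in UP has an unambiguous verifier circuit $V(\xi,z)$ of polynomial size for each input length. Its matrix $\Phi$ does not depend on $\xi$. Compute $b(\xi)$, apply the decoder of $\Phi$, and check whether the output is an $s$-sparse solution. This decides the language by circuits of polynomial size. $\square$

The theorem also limits how well (1.1) can be approximated when the NSP holds.

**Corollary 3.4.** *Fix $0\le c<1-r$, and choose $\theta,\tau$ with $c+\theta<\tau<(1-\theta)(1-r)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a feasible point of (1.1), with $\eta=0$, whose objective is within a factor $n^c$ of the minimum. This holds even if $\Phi\in\mathcal M(\theta,\tau)$ and $b=\Phi x$ for an $\lfloor n^\theta\rfloor$-sparse binary $x$.*

**Proof.** Take the instances of Theorem 3.3, which satisfy (1.2) with $\alpha=1$. Let $x+w$ be such a feasible point and $T=\operatorname{supp}x$. Since $0\le F(x)\le n^\theta$,

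$$n^{c+\theta}\ge F(x+w)-F(x)\ge\|w_{T^c}\|_r^r-\|w_T\|_r^r-\|w\|_1^r\ge\frac{1-\mu}{\mu}\|w\|_1^r.$$

As $\mu=n^{-\tau}$, we have $\|w\|_1<1/2$ for large $n$. Rounding then recovers $x$. $\square$

For $\alpha<1$, the exponent $1-r$ is optimal. If $z$ solves basis pursuit and $x$ is feasible, then (1.3) gives
$$F(z)\le n^{1-r}\|z\|_1^r\le n^{1-r}\|x\|_1^r\le\frac{n^{1-r}}{1-\alpha}F(x).$$

**Corollary 3.5.** *Let $\theta,\tau$ be as in Theorem 3.3 and fix $\varepsilon_0>0$. It is NP-hard, under deterministic reductions, to distinguish matrices with a nonzero $n^{\varepsilon_0}$-sparse null vector from matrices in $\mathcal M(\theta,\tau)$.*

**Proof.** Given a formula, build a circuit with exactly one more satisfying assignment. Apply Proposition 3.2 with $\varepsilon$ as in the proof of Theorem 3.3. If the formula is unsatisfiable, the circuit is unambiguous and $\Phi\in\mathcal M(\theta,\tau)$. Otherwise two solutions from part 1 differ by a nonzero $2n^\varepsilon$-sparse null vector. $\square$

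**Remark 3.6.** The threshold is sharp in the sense of Definition 1.2, apart from the boundary value of $\tau$. We do not know how to find the set $S$ of Proposition 2.1 in polynomial time. If $\tau>1-r$, then (1.2) and (1.3) imply the $\ell_1$ NSP, so basis pursuit succeeds. For a single algorithm that receives $\Phi$ as input, we do not settle the range $(1-\theta)(1-r)\le\tau\le1-r$.

## Appendix A. Lemmas and Proof of Proposition 3.2

The signal will list the restrictions of a circuit assignment to many small spaces of parity functions. We construct these spaces so that every sparse, nearly consistent list of real weights comes from one sparse weighting of global assignments.

All spaces $G,H,\dots$ below are finite-dimensional over $\mathbb F_2$. Expectations over indices are uniform, and $\|\cdot\|$ is the $\ell_1$ norm.

A *table on $G$* is a real function $y$ on the dual space $G^*$. For a subspace $H\subseteq G$, its *marginal* is the table

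$$y^H(a)=\sum_{z|_H=a}y(z),\qquad a\in H^*.$$

Taking marginals increases neither the norm nor the sparsity. For $A\subseteq G^*$, write $A^H=\{z|_H:z\in A\}$.

A table is *$H$-separated* if the points of its support have distinct restrictions to $H$. The distance from $y$ to the $H$-separated tables is

$$\lambda(y,H)=\|y\|-\sum_{a\in H^*}\max_{z|_H=a}|y(z)|.$$

It is attained by keeping one largest entry above each $a$.

**Lemma A.1.** *The function $\lambda(\cdot,H)$ is $1$-Lipschitz. For $D\subseteq H\subseteq G$,*

$$\max\{\lambda(y,H),\ \lambda(y^H,D)\}\le\lambda(y,D)\le2\lambda(y,H)+\lambda(y^H,D).$$

**Proof.** A distance function is $1$-Lipschitz. A $D$-separated table is $H$-separated, and its marginal on $H$ is $D$-separated. This gives the left inequality. If $y_0$ is a nearest $H$-separated table to $y$, the formula for $\lambda$ gives $\lambda(y_0,D)=\lambda(y_0^H,D)$. Two applications of the Lipschitz property give the right inequality. $\square$

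An indexed family $(H_\nu)$ of subspaces is *$(N,\gamma)$-lossless in $G$* if

$$\mathbb E_\nu|A^{H_\nu}|\ge(1-\gamma)|A|\qquad\text{for all }A\subseteq G^*,\ |A|\le N.$$

Enlarging the subspaces preserves this property.

**Lemma A.2.** *Let $(H_\nu)$ be $(N,\gamma)$-lossless in $G$, with $\gamma\le1/4$.*

*(a) For every $N$-sparse table $y$ and every integer $t\ge1$,*
$$\mathbb E\lambda(y,H_\nu)\le\gamma\|y\|,\qquad\|y\|\le2\,\mathbb E\|y^{H_\nu}\|,\qquad\sigma_{2t}(y)\le2\,\mathbb E\sigma_t(y^{H_\nu}).$$

*(b) If $P\subseteq G$ has codimension at most $c$ and $2^c\le N$, then $(P\cap H_\nu)$ is $(2^{-c}N,\gamma)$-lossless in $P$. Moreover, $\Pr[P+H_\nu\ne G]\le2\gamma$.*

*(c) For any spaces $U,W$, the family $((U\otimes H_\nu)\oplus W)$ is $(N,\gamma\dim U)$-lossless in $(U\otimes G)\oplus W$.*

**Proof.** (a) With $A_a=\{z:|y(z)|>a\}$, we have $\lambda(y,H)=\int_0^\infty(|A_a|-|A_a^H|)\,da$. This proves the first inequality. The second follows from $\|y^H\|\ge\|y\|-2\lambda(y,H)$.

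For the third, we may assume that $y$ has more than $2t$ nonzero entries. Let $a$ be its $2t$-th largest magnitude and $\omega=\min(|y|,a)$. Then $\|\omega\|=2ta+\sigma_{2t}(y)$. Since $\min(|\cdot|,a)$ is subadditive,

$$ta+\sigma_t(y^H)\ge\big\|\min(|y^H|,a)\big\|\ge\|\omega\|-2\lambda(\omega,H).$$

For $H=H_\nu$, the right side has expectation at least $\|\omega\|/2$. Cancel $ta$.

(b) We may take $c$ to be the exact codimension. For $A\subseteq P^*$ with $|A|\le 2^{-c}N$, let $\widetilde A\subseteq G^*$ consist of all extensions of its elements. Then $|\widetilde A|=2^c|A|\le N$. Let $c_\nu\le c$ be the codimension of $P\cap H_\nu$ in $H_\nu$. Every element of $\widetilde A^{H_\nu}$ extends an element of $A^{P\cap H_\nu}$, so

$$(1-\gamma)2^c|A|\le\mathbb E|\widetilde A^{H_\nu}|\le\mathbb E\big[2^{c_\nu}|A^{P\cap H_\nu}|\big].$$

This proves the first assertion. For the second, take $|A|=1$ and note that $P+H_\nu\ne G$ implies $c_\nu\le c-1$.

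(c) Identify $U\otimes G$ with $G^t$, where $t=\dim U$, and use induction on $t$. The case $t=0$ is trivial. Split a set $A$ by its first coordinate, $A=\bigcup_z\{z\}\times A_z$, and put $y(z)=|A_z|$. Above each point of $H_\nu^*$, keep one $z$ with largest $y(z)$. This discards $\lambda(y,H_\nu)$ elements of $A$, and the parts that remain have disjoint restrictions. The expected number discarded is at most $\gamma|A|$. By induction, restricting the sets $A_z$ loses at most $(t-1)\gamma\sum_z|A_z|$ further elements in expectation. $\square$

**Lemma A.3** ([13, 14]). *Let $p\ge1$, $d\ge2$ and $1\le L\le d$ be integers, let $\dim G\le d$, and put $v=\lceil5\log_2d\rceil$. There is a $(2^L,d^{-3})$-lossless family in $G$ with $Q=2^{(p+1)v}$ members, each of dimension at most $(1+1/p)L+(p+1)v$. For fixed $p$ it is computable in time polynomial in $d$.*

**Proof.** We recall [13, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_Q$. For a polynomial $f$ of degree less than $d$ and $\nu\in\mathbb F_Q$, put

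$$\Gamma_\nu(f)=\big((f^{g^i}\bmod E)(\nu)\big)_{0\le i<t}.$$

Then every set $A$ of at most $g^t$ such polynomials satisfies
$$\sum_\nu|\Gamma_\nu(A)|\ge\big(Q-(d-1)(g-1)t\big)|A|.$$

Take $g=2^{pv}$ and $t=\lceil L/(pv)\rceil\le d$. The relative loss is at most $d^22^{-v}\le d^{-3}$. Each $\Gamma_\nu$ is $\mathbb F_2$-linear, because $g$ is a power of two. Embed $G^*$ linearly into the polynomials, and let $H_\nu\subseteq G$ be the annihilator of the kernel of $\Gamma_\nu$ on $G^*$. Its dimension is at most $t(p+1)v$. In characteristic two, $E$ can be constructed deterministically in polynomial time [20]. $\square$

A *system* on a collection $\mathcal F$ of subspaces is a list $y=(y_H)_{H\in\mathcal F}$, where $y_H$ is a table on $H$. It is $t$-sparse if each table is. Its *defect* is

$$\Delta(y)=\max_{H,H'\in\mathcal F}\big\|y_H^{H\cap H'}-y_{H'}^{H\cap H'}\big\|.$$

**Definition A.4.** An *$(N,\gamma,B)$-grid* in $G$ consists of indexed subspaces $R_\kappa\subseteq R_{\kappa,i}$, $1\le i\le B$, and $C_\nu$, with the following properties.

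- **(G1)** For every $\kappa$, $G/R_\kappa=\bigoplus_iR_{\kappa,i}/R_\kappa$.
- **(G2)** For every $\nu$, $\Pr_\kappa\big[C_\nu\ne\sum_i(C_\nu\cap R_{\kappa,i})\big]\le2\gamma$.
- **(G3)** The following families are $(N,\gamma)$-lossless: $(R_\kappa)_\kappa$ in $G$; $(C_\nu\cap R_\kappa)_\kappa$ in each $C_\nu$; and $(R_{\kappa,i}\cap C_\nu)_\nu$ in each $R_{\kappa,i}$.

The *members* of the grid are the spaces $R_{\kappa,i}$ and $C_\nu$.

**Lemma A.5** (Gluing). *Let $y$ be a $t$-sparse system on the members of an $(N,\gamma,B)$-grid in $G$, where $6t\le N$ and $\gamma\le1/(540B)$. Then some $2t$-sparse table $u$ on $G$ satisfies $\|u^P-y_P\|\le180B\,\Delta(y)$ for every member $P$.*

**Proof.** Write $\beta(y)=\max_P\|y_P\|$. For a table $u$ on $G$, let $y-u$ denote the system $(y_P-u^P)_P$. It has the same defect as $y$.

*Step 1.* We claim that for every $3t$-sparse system $y$ there is a $3t$-sparse table $u$ with

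$$\beta(y-u)\le30Be,\qquad e:=3\gamma\beta(y)+\Delta(y). \tag{A.1}$$

Abbreviate $\beta=\beta(y)$ and $\Delta=\Delta(y)$. Choose $\kappa,\nu$ independently, and write

$$R=R_\kappa,\quad R_i=R_{\kappa,i},\quad C=C_\nu,\quad D=C\cap R,\quad D_i=C\cap R_i.$$

By Lemma A.1 and the definition of the defect,

$$\lambda(y_{R_i},R)\le\lambda(y_{R_i},D)\le2\lambda(y_{R_i},D_i)+\Delta+\lambda(y_C,D).$$

Hence (G3) and Lemma A.2(a) give

$$\mathbb E\lambda(y_{R_i},R)\le\mathbb E\lambda(y_{R_i},D)\le e. \tag{A.2}$$

For $a\in R^*$, choose an extension $z_i(a)\in R_i^*$ that maximizes $|y_{R_i}|$. By (G1), these functionals have a common extension $z(a)\in G^*$. Let $u_\kappa$ take the value $y_{R_1}^R(a)$ at $z(a)$ and vanish elsewhere. This table does not depend on $\nu$. It is $3t$-sparse and $R$-separated, and its norm is at most $\beta$.

Deleting the entries of $y_{R_i}$ outside $\{z_i(a):a\in R^*\}$ changes it by $\lambda(y_{R_i},R)$. For tables supported on this set, taking the marginal on $R$ preserves distances. Therefore

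$$\|u_\kappa^{R_i}-y_{R_i}\|\le\Delta+2\lambda(y_{R_i},R). \tag{A.3}$$

Lemma A.1 also gives

$$\lambda(u_\kappa^C,D)\le\lambda(u_\kappa,D)=\lambda(y_{R_1}^R,D)\le\lambda(y_{R_1},D). \tag{A.4}$$

Whenever $C=\sum_iD_i$, any two tables $g,g'$ on $C$ satisfy

$$\|g-g'\|\le\sum_i\|(g-g')^{D_i}\|+(B+1)\big(\lambda(g,D)+\lambda(g',D)\big). \tag{A.5}$$

To see this, suppose first that both are $D$-separated. Above each point of $D^*$, their difference has at most two nonzero entries. If there are two, some $D_i$ distinguishes them. Thus some marginal retains the whole norm above that point, and summing over $D^*$ proves (A.5). The general case follows by passing to nearest $D$-separated tables.

Apply (A.5) to $u_\kappa^C$ and $y_C$. On the exceptional event in (G2), use the bound $2\beta$ instead. By (A.2)–(A.4),

$$\mathbb E\|u_\kappa^C-y_C\|\le B(2\Delta+2e)+(B+1)(e+\gamma\beta)+4\gamma\beta\le6Be.$$

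Fix a value of $\kappa$ for which the average over $\nu$ is at most $6Be$, and let $u$ be the corresponding table. The system $y-u$ is $6t$-sparse. By (G3) and Lemma A.2(a), its table on every member $R_{\kappa',i}$ has norm at most $2(6Be+\Delta)\le14Be$. By the same facts, its table on every $C_\nu$ has norm at most $2(14Be+\Delta)\le30Be$. This proves (A.1).

*Step 2.* Now let $y$ be $t$-sparse. Choose a $2t$-sparse table $u_0$ minimizing $\beta_0=\beta(y-u_0)$. The minimum exists because it is a distance to a finite union of linear subspaces. Applying Step 1 to $y-u_0$ gives a $5t$-sparse table $u_1$ with

$$\beta_1:=\beta(y-u_1)\le90B\gamma\beta_0+30B\Delta(y).$$

Each $u_1^{R_\kappa}$ is within $\beta_1$ of a $t$-sparse table. Lemma A.2(a) therefore gives $\sigma_{2t}(u_1)\le2\beta_1$. Keep only the $2t$ largest entries of $u_1$. Minimality of $\beta_0$ yields

$$\beta_0\le3\beta_1\le\tfrac12\beta_0+90B\Delta(y),$$

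so $u_0$ has the required property. $\square$

For the rest of the appendix, fix an integer $p\ge20$ and let $d_0$ be sufficiently large in terms of $p$. Set

$$L=200p^2\lceil\log_2d_0\rceil,\quad h=(1+8/p)L,\quad\Lambda=2^{L/p},\quad N=\Lambda^p,\quad s=\Lambda^{p-1}.$$

Thus $d_0^{200p}\le\Lambda\le(2d_0)^{200p}$. Call a space *small* if its dimension is at most $h$.

For $h<d\le d_0$, the parameters of Lemma A.3 satisfy $(p+1)v\le L/p$ and $Q\le d^{7p}$. So every space of dimension at most $d$ has an $(N,d^{-3})$-lossless family of $Q$ subspaces, each of dimension at most $(1+2/p)L\le h-3$. We call it a *standard family*.

Define the nondecreasing function

$$f(d)=\max\Big\{h,\ \min\big(d-\lfloor d/p\rfloor,\ \lfloor3Ld^{2/3}\rfloor\big)\Big\}.$$

The next lemma uses two constructions. The first reduces large dimensions quickly. The second continues the reduction down to $h$, which is what gives the sharp exponent.

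**Lemma A.6.** *Let $h<d=\dim G\le d_0$. One can construct an $(N,d^{-2},B)$-grid in $G$ with $B\le d$ and at most $dQ$ members, each of dimension at most $f(d)$. For every small $E\subseteq G$, one can also construct $\bar E\supseteq E$ of dimension at most $f(d)$ such that $(\bar E\cap R_\kappa)_\kappa$ is $(N,d^{-2})$-lossless in $\bar E$. The constructions take polynomial time.*

**Proof.** Put $c=\lfloor d/p\rfloor$.

*Case 1: $3Ld^{2/3}<d-c$.* Let $B=\lfloor d^{1/3}\rfloor$ and write

$$G=(Y\otimes Y')\oplus W,\qquad\dim Y=B,\quad\dim Y'=\lfloor d/B\rfloor\le2d^{2/3},\quad\dim W<B.$$

Take standard families $(U_\kappa)$ in $Y$ and $(U'_\nu)$ in $Y'$. Let $a_{\kappa,1},\dots,a_{\kappa,B}$ be a basis of a complement of $U_\kappa$, padded with zeros. Define

$$R_\kappa=(U_\kappa\otimes Y')\oplus W,\qquad R_{\kappa,i}=\big((U_\kappa+\langle a_{\kappa,i}\rangle)\otimes Y'\big)\oplus W,\qquad C_\nu=(Y\otimes U'_\nu)\oplus W.$$

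Property (G1) is immediate. Since $(U\otimes Y')\cap(Y\otimes U')=U\otimes U'$, property (G2) holds with no exceptional indices, and (G3) follows from Lemma A.2(c).

Given $E$, view the $Y\otimes Y'$ components of a basis of $E$ as matrices with $B$ rows. Let $Z\subseteq Y'$ be the span of all these rows, so $\dim Z\le Bh$. Take $\bar E=(Y\otimes Z)\oplus W$. Lemma A.2(c) gives the required losslessness. All dimensions are at most $(2h+3)d^{2/3}\le3Ld^{2/3}$.

*Case 2: $d-c\le3Ld^{2/3}$.* Since $d>h$ and $p\ge20$,

$$(1+1/p)(L+c)+L/p+2c\le\Big(\frac{p+2}{p+8}+\frac4p\Big)d\le d.$$

Lemma A.3, with $L+c$ in place of $L$, therefore gives a $(2^cN,d^{-3})$-lossless family $(R_\kappa)$ whose members have codimension at least $2c$. Enlarge them to codimension exactly $2c$.

Split $G/R_\kappa$ into two summands of dimension $c$, with preimages $R_{\kappa,1}$ and $R_{\kappa,2}$. Set $B=2$ and $C_\nu=R_{\nu,1}$. Property (G1) holds by construction. All members have codimension $c$, and $(C_\nu)$ is also $(2^cN,d^{-3})$-lossless in $G$. So Lemma A.2(b) gives (G3).

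The same lemma shows that $C_\nu+R_\kappa=G$ except with probability $2d^{-3}$ over $\kappa$. When this equality holds, $R_{\kappa,i}=R_\kappa+(C_\nu\cap R_{\kappa,i})$. Every $a\in C_\nu$ is then a sum $a_0+a_1+a_2$ with $a_0\in R_\kappa$ and $a_i\in C_\nu\cap R_{\kappa,i}$. Necessarily $a_0\in C_\nu$ too, which proves (G2).

Finally, choose $\bar E\supseteq E$ of dimension $\max(\dim E,d-c)$ and apply Lemma A.2(b). $\square$

**Lemma A.7.** *Let $\dim G=d_0$, and let $\mathcal E$ be a nonempty collection of small subspaces. In polynomial time one can construct a collection $\mathcal F\supseteq\mathcal E$ of at most $2d_0^{154p}|\mathcal E|$ small subspaces with the following property. For every $s$-sparse system $y$ on $\mathcal F$, some $d_0s$-sparse table $u$ on $G$ satisfies*

$$\|u^H-y_H\|\le d_0^{14}\Delta(y)\qquad\text{for all }H\in\mathcal F.$$

**Proof.** Put $d_{j+1}=f(d_j)$, stopping at $d_J=h$. While $d_j\ge(3L)^6$ we have $d_{j+1}\le d_j^{5/6}$. There are $O(\log\log d_0)$ such terms, and their product is at most $d_0^6$. Each later step either reaches $h$ or multiplies the dimension by at most $1-1/(2p)$. So there are $O(p\log L)$ later terms, each below $(3L)^6$. For large $d_0$, it follows that

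$$\prod_{j<J}d_j\le d_0^7,\qquad2^J\le d_0.$$

Let $\Pi_j=\prod_{j\le i<J}d_i$. We prove by downward induction that the lemma holds for all spaces $G$ of dimension at most $d_j$, with the three bounds

$$|\mathcal F|\le2\Pi_j^{22p}|\mathcal E|,\qquad u\text{ is }2^{J-j}s\text{-sparse},\qquad\|u^H-y_H\|\le\Pi_j^2\Delta(y).$$

Since $6d_0s\le N$, all sparsity requirements below are met. For $j=J$, take $\mathcal F=\mathcal E\cup\{G\}$ and $u=y_G$. The same choice works whenever $G$ is small.

Otherwise put $d=\dim G$ and apply Lemma A.6. Let $\mathcal G$ be the set of grid members, and let $\mathcal P=\mathcal G\cup\{\bar E:E\in\mathcal E\}$. For each pair $(P,P')\in\mathcal P\times\mathcal G$, choose a standard family in $P\cap P'$.

For $P\in\mathcal P$, let $\mathcal E_P$ contain the families chosen for all pairs involving $P$, together with every $E\in\mathcal E$ such that $\bar E=P$. Then

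$$\sum_P|\mathcal E_P|\le|\mathcal E|+2Q|\mathcal P||\mathcal G|\le5d^2Q^3|\mathcal E|\le d^{22p}|\mathcal E|.$$

Each $P$ has dimension at most $d_{j+1}$. Apply the induction hypothesis to $(P,\mathcal E_P)$ to obtain $\mathcal F_P$, and set $\mathcal F=\bigcup_P\mathcal F_P$. The last display gives the size bound, and it also bounds the number of recursive calls.

Let $y$ be an $s$-sparse system on $\mathcal F$, and put $\delta=\Pi_{j+1}^2\Delta(y)$. By induction there are $2^{J-j-1}s$-sparse tables $u_P$ with $\|u_P^H-y_H\|\le\delta$ for $H\in\mathcal F_P$. For each pair $(P,P')\in\mathcal P\times\mathcal G$, the marginals of $u_P$ and $u_{P'}$ on its standard family differ by at most $2\delta$. Lemma A.2(a) gives

$$\big\|u_P^{P\cap P'}-u_{P'}^{P\cap P'}\big\|\le4\delta.$$

Lemma A.5 now gives a $2^{J-j}s$-sparse table $u$ with $\|u^P-u_P\|\le720B\delta$ for $P\in\mathcal G$.

For $P=\bar E$, comparison with the table on $R_{\kappa,1}$ shows that the marginal of $u^P-u_P$ on $P\cap R_\kappa$ has norm at most $(720B+4)\delta$. By losslessness, $\|u^P-u_P\|\le(1440B+8)\delta$.

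Every $H\in\mathcal F$ lies in some $\mathcal F_P$. Therefore $\|u^H-y_H\|\le(1440B+9)\delta\le d^2\delta$, which completes the induction. $\square$

**Proof of Proposition 3.2.** Take $p=\max(20,\lceil10/\varepsilon\rceil)$. We may assume that $V$ has fan-in two and, after adding constant gates, that its number $d=d_0$ of inputs and gates is large.

Let $G=\mathbb F_2^d$ have one basis vector for each input and gate. Then $G^*$ is the set of assignments of values to them. An assignment is *valid* if every gate is evaluated correctly and the output is $1$. These are at most $d+1$ constraints. Each depends only on the restriction to a subspace $I$ of dimension at most three. Let $X$ be the span of the basis vectors of the input $\xi$.

*The matrix.* Choose standard families $(U_\nu)$ in $G$ and $(X_\nu)$ in $X$. Let $\mathcal E$ consist of all $U_\nu+I$, all $X_\nu$, and one subspace of dimension exactly $h$. These spaces are small, and $|\mathcal E|\le d^{8p}$. Lemma A.7 gives $\mathcal F$ with $|\mathcal F|\le d^{163p}\le\Lambda$.

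Identify $\mathbb R^n$ with the systems on $\mathcal F$. Since $2^h=\Lambda^{p+8}$,

$$\Lambda^{p+8}\le n\le\Lambda^{p+9},\qquad s\ge n^{1-10/p}\ge n^{1-\varepsilon},\qquad\Lambda^3\le n^\varepsilon.$$

Let $\Phi_0w$ list the following numbers:

- (R1) all entries of $w_H^{H\cap H'}-w_{H'}^{H\cap H'}$, for each unordered pair of distinct $H,H'\in\mathcal F$;
- (R2) for each constraint and each $\nu$, the entries of $w_{U_\nu+I}$ at points that violate the constraint;
- (R3) all entries of $w_{X_\nu}$, for each $\nu$.

Write $\mathbf 1_a$ for the table equal to $1$ at $a$ and $0$ elsewhere. Let $b_0(\xi)$ vanish in (R1) and (R2), and equal the tables $\mathbf 1_\xi^{X_\nu}$ in (R3). Each column of $\Phi_0$ has at most $d^{164p}$ nonzero entries, all equal to $\pm1$.

To reduce the number of rows, index the polynomially many rows of $\Phi_0$ by distinct points of $G^*$. Then $\Phi_0w$ and $b_0(\xi)$ are tables on $G$. Define

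$$\Phi w=\big((\Phi_0w)^{U_\nu}\big)_\nu,\qquad b(\xi)=\big(b_0(\xi)^{U_\nu}\big)_\nu.$$

We have $m\le Q\Lambda^{p+2}\le\Lambda^{p+3}=o(n)$, and $\|\Phi w\|\le\Lambda\|w\|$ for all $w$. The construction takes polynomial time for fixed $p$.

If $w\in\mathbb R^n$ is $s$-sparse, then $\Phi_0w$ and $\Phi_0w-b_0(\xi)$ are $N$-sparse. By Lemma A.2(a),

$$\|\Phi_0w\|\le2\|\Phi w\|,\qquad\|\Phi_0w-b_0(\xi)\|\le2\|\Phi w-b(\xi)\|. \tag{A.6}$$

*Part 1.* A witness $z$ determines a valid assignment $a\in G^*$. The vector $x=(\mathbf 1_a^H)_{H\in\mathcal F}$ is binary, has $|\mathcal F|\le n^\varepsilon$ ones, and satisfies $\Phi x=b(\xi)$. Distinct assignments differ on some $U_\nu$, so they give distinct vectors.

*A common estimate.* Let $w\in\mathbb R^n$ be $s$-sparse, and let $e$ be the norm of parts (R1) and (R2) of $\Phi_0w$. Then $\Delta(w)\le e$. Lemma A.7 gives a $ds$-sparse table $u$ with $\|u^H-w_H\|\le d^{14}e$ for all $H\in\mathcal F$.

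Fix a constraint, and let $g$ be the part of $u$ supported on assignments that violate it. The marginal $g^{U_\nu+I}$ is exactly the violating part of $u^{U_\nu+I}$. Its norm is therefore at most $(d^{14}+1)e$. By losslessness, $\|g\|\le2(d^{14}+1)e$.

Deleting these parts for all constraints leaves a $ds$-sparse table $\tilde u$, supported on valid assignments, such that

$$\|\tilde u^H-w_H\|\le d^{16}e\qquad(H\in\mathcal F). \tag{A.7}$$

*Part 2.* Suppose $w$ is $s$-sparse and $\Phi w=b(\xi)$. By (A.6), $\Phi_0w=b_0(\xi)$, so $e=0$. By (A.7), the $N$-sparse table $\tilde u^X-\mathbf 1_\xi$ has zero marginal on every $X_\nu$. It is therefore zero. Hence some valid assignment has input $\xi$.

*Part 3.* If $V$ is unambiguous, distinct valid assignments have distinct restrictions to $X$. For $s$-sparse $w$, (A.7) and (R3) then give

$$\|\tilde u\|=\|\tilde u^X\|\le2\,\mathbb E_\nu\|\tilde u^{X_\nu}\|\le2(d^{16}+1)\|\Phi_0w\|.$$

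Using (A.7) again, followed by (A.6),

$$\|w\|\le|\mathcal F|(3d^{16}+2)\|\Phi_0w\|\le\Lambda\|\Phi w\|.$$

For arbitrary $w$, apply this bound to its $s$ largest entries. We obtain

$$\|w\|\le\Lambda\big(\|\Phi w\|+\Lambda\sigma_s(w)\big)+\sigma_s(w)\le\Lambda^3\big(\sigma_s(w)+\|\Phi w\|\big).$$

Since $\Lambda^3\le n^\varepsilon$, this proves (3.2). $\square$
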